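# Binary weighted canonical polyadic decomposition with a full column rank factor: generic uniqueness and recovery of random terms up to the optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the binary weighted Canonical Polyadic Decomposition (CPD) of an $I\times J\times K$ tensor, each rank-one term is multiplied entrywise by its own unknown $I\times J$ zero-one mask. The known uniqueness condition and algorithm use monomial equality constraints and reach at most $O((IJ)^{1/3})$ terms. We prove three results, assuming that the third factor matrix has full column rank. First, the decomposition is generically unique if and only if every mask is a connected bipartite graph and any $k\ge2$ masks together cover at least $k+I+J-1$ cells. This allows up to $(I-1)(J-1)$ terms, as for the ordinary CPD. Second, the null space approach fails from $2L(IJ)^{1/3}$ terms on, whichever constraints of degree $L$ it uses. Third, for $I=J=n$, a randomized polynomial-time algorithm recovers $cn^2$ terms to any accuracy, with high probability. Here the masks are arbitrary, of density at least a fixed $p>0$. The entries of the first two factor matrices are drawn independently from a fixed bounded symmetric real distribution with no atom at zero, and $c>0$ depends only on $p$ and this distribution. The order $n^2$ is optimal.

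*Keywords:* tensor, canonical polyadic decomposition, binary mask, monomial, uniqueness, eigenvalue decomposition.

*MSC:* 15A23, 15A69, 60B20

## 1. Introduction

The Canonical Polyadic Decomposition (CPD) writes a tensor as $\mathcal X=\sum_{r=1}^R a_r\circ b_r\circ s_r$. Much of its use in signal processing and machine learning rests on the fact that $R$ may far exceed the lengths $I$ and $J$ of $a_r$ and $b_r$ [2]. If $S=[s_1,\dots,s_R]$ has full column rank, the CPD is generically unique for $R\le(I-1)(J-1)$ (e.g., [6, 8]). It can be computed by linear algebra for $R$ up to a constant multiple of $IJ$ [4, 5, 7, 8].

Sørensen, De Lathauwer and Sidiropoulos [1] introduced the binary weighted CPD

$$\mathcal X=\sum_{r=1}^R E_r\circ s_r,\qquad E_r=D_r*(a_rb_r^T),\tag{1}$$

where $*$ is the entrywise product and the masks $D_r\in\{0,1\}^{I\times J}$ are unknown. As an example, let $\mathcal X$ record the traffic from $I$ senders to $J$ receivers over time. Each term is then a process that is active on its own unknown network $D_r$. Co-clustering by sparse factors [3] corresponds to rectangular masks. For other masks, $E_r$ can have full rank.

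In [1], uniqueness and an algorithm are obtained from monomial equality constraints of degree six. The condition asks that a matrix with $\binom I2\binom J2$ rows and $\binom{R+5}6-R$ columns have full column rank, which forces $R=O((IJ)^{1/3})$. This leaves open whether unknown masks really reduce the number of separable terms from order $IJ$ to order $(IJ)^{1/3}$. We show that they do not, for generic factors as regards uniqueness, and for dense masks and random sign-symmetric factors as regards computation.

Several related lines of work do not cover (1). Generic uniqueness of structured factorizations follows from the trisecant lemma when all columns are generic points of one irreducible variety [6, 9]; see [10] for trisecant lines of reducible varieties. In (1) the terms lie on different components, and a competing term may lie on any of exponentially many others. The algorithm of [7] is of null space type, so it must either run through these components or use equations valid on all of them, which we show to be insufficient. The robust algorithms of [12, 13] allow small perturbations of rank-one terms, whereas a mask is not a small perturbation. Finally, guarantees for dictionary learning [14, 15] assume independent samples with sparse random supports. Our masks are deterministic, and they may be dense or even all equal.

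We proceed as follows. The remainder of this section fixes notation and the model, and Section 2 reviews the probabilistic tools. As our first contribution, Section 3 gives a necessary and sufficient condition for generic uniqueness (Theorem 3.3). As our second, Section 4 shows that the exponent $1/3$ persists for constraints of any fixed degree (Theorem 4.2). Our main contribution is the algorithm of Section 5 (Theorem 5.6), in which the only random feature of the model is the signs of the entries of $a_r$ and $b_r$. Section 6 applies the results to independent factors and to random masks.

### 1.1. Notation

The Kronecker and Khatri–Rao products are written $\otimes$ and $\odot$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_R(X)$ for the $R$-th largest singular value, and $P_V$ for the orthogonal projector onto $V$. A matrix is identified with its vectorization, and $\operatorname{mat}$ reshapes a vector into a square matrix.

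A *cell* is an index pair $(i,j)$. For a set $\Lambda$ of cells, $H_\Lambda$ is $H$ with the entries outside $\Lambda$ set to zero. A mask is identified with the set of cells where it equals one, and with the bipartite graph that has these edges and all $I+J$ rows and columns as vertices.

The letters $C,c$ denote positive absolute constants that may change between occurrences. "With high probability" (w.h.p.) means with probability $1-O(n^{-13})$.

### 1.2. Binary weighted CPD

Throughout, $I,J\ge2$ and $S$ has full column rank. Put $A=[a_1,\dots,a_R]$ and $B=[b_1,\dots,b_R]$. The field is $\mathbb R$ or $\mathbb C$ in Sections 3 and 4, and $\mathbb R$ in Section 5.

#### 1.2.1. Matrix representation and uniqueness

The $IJ\times K$ unfolding of (1) is

$$X=[\operatorname{vec}E_1,\dots,\operatorname{vec}E_R]\,S^T,$$

and its range is $V=\operatorname{span}(E_1,\dots,E_R)$. Let $\mathcal M$ be the set of all matrices $D*(ab^T)$ with $D$ binary.

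We call (1) *unique* if every decomposition of $\mathcal X$ of this form with at most $R$ terms, with any masks, arises from (1) by permuting the terms and rescaling $a_r,b_r,s_r$. A property is *generic* if it holds outside a proper algebraic subset.

#### 1.2.2. Connection to monomial equality constraints

Let $f_1,\dots,f_N$ be forms of degree $L$ that vanish on $\mathcal M$. The polynomial $f_l(\sum_r x_rE_r)$ contains no pure power $x_r^L$. Let $G^{(L)}$ be the matrix whose $l$-th row lists its other $\binom{R+L-1}L-R$ coefficients. For differences of monomials this is the matrix $G_{\rm MEC}^{(N,L)}$ of [1].

**Theorem 1.1** [1, Theorems 4.5 and 5.6]. *If the $f_l$ are differences of monomials and $G^{(L)}$ has full column rank, then the terms $E_r\circ s_r$ are unique and can be computed from a null space and an eigenvalue decomposition.*

## 2. Review of concentration inequalities

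A *sign vector* or *sign matrix* has independent entries, uniform on $\{\pm1\}$.

**Theorem 2.1.** *Let $\varepsilon$ be a sign vector.*

(i) [16] *If $y_r\in\mathbb R^m$ are independent, $\|y_r\|^2\le L$ and $\|\sum_r\mathbb Ey_ry_r^T\|\le\mu$, then $\mathbb P(\|\sum_r y_ry_r^T\|\ge t)\le m2^{-t/L}$ for $t\ge2e\mu$.*

(ii) [16] *If $M_k\in\mathbb R^{m\times m}$ satisfy $\|\sum M_kM_k^T\|\le v$ and $\|\sum M_k^TM_k\|\le v$, and the $g_k$ are independent standard Gaussians, then $\mathbb P(\|\sum g_kM_k\|\ge t)\le2me^{-t^2/2v}$.*

(iii) [17, Theorem 6.10] *If $f$ is convex and $L$-Lipschitz, then $\mathbb P(f(\varepsilon)>\mathbb Ef(\varepsilon)+t)\le e^{-ct^2/L^2}$.*

(iv) [18] $\mathbb P(|\varepsilon^TM\varepsilon-\operatorname{tr}M|\ge t)\le2\exp(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\})$.

(v) [19, Theorem 3.3] *Let $Z\in\mathbb R^{N\times m}$, $m\le N$, have independent centered columns $z_r$ of norm $\sqrt N$, with $(\mathbb E|y^Tz_r|^q)^{1/q}\le q\|y\|$ for all $y$ and $q\ge1$. With probability at least $1-Ce^{-c\sqrt m}$,*
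$$\|Z^TZ/N-\mathrm{Id}\|\le C\sqrt{m/N}\,\log(eN/m).$$

We need two consequences.

**Lemma 2.2.** *If $M$ is positive semidefinite, then $\mathbb P(\varepsilon^TM\varepsilon\le\operatorname{tr}M-t)\le2\exp(-ct^2/\|M\|_F^2)$.*

*Proof.* Lower all eigenvalues exceeding $\ell=2\|M\|_F^2/t$ to $\ell$. This does not increase the quadratic form, and it lowers the trace by at most $\|M\|_F^2/\ell=t/2$. Apply (iv) to the new matrix. □

**Lemma 2.3.** *Let $n\ge C$, $n^{-1/4}\le\delta\le1$ and $R\le\delta n^2$. For independent $n\times R$ sign matrices $\varepsilon,\zeta$, put $G_1=n^{-2}(\varepsilon\odot\zeta)^T(\varepsilon\odot\zeta)-\mathrm{Id}$. Then $\mathbb E\|G_1\|^q\le(C\delta^{1/3})^q$ for $1\le q\le\sqrt n$.*

*Proof.* Adding columns cannot decrease $\|G_1\|$, so take $\lceil\delta n^2\rceil$ columns. Khintchine's inequality, applied twice, gives the moment condition in (v). Hence $\|G_1\|\le C\delta^{1/3}$ outside an event of probability $C\exp(-cn^{7/8})$. On that event use $\|G_1\|\le n^2$. □

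## 3. Identifiability conditions for the binary weighted CPD

We first prove a trisecant lemma for points taken from different varieties. We then show that, for masks, its hypothesis is also necessary.

### 3.1. A trisecant lemma for several varieties

A *cone* is an algebraic subset of $\mathbb C^N$ that is closed under scalar multiplication. The next statement is a version of Palatini's classical lemma on joins (cf. [11]).

**Lemma 3.1.** *Let $\mathcal C$ be an irreducible cone and $W$ a subspace. For generic $x\in\mathcal C$, the tangent space $T_x$ satisfies*
$$\dim(W+T_x)\ge\dim W+2\qquad\text{or}\qquad W+T_x\supseteq\operatorname{span}\mathcal C.$$

*Proof.* If $\operatorname{span}\mathcal C$ has dimension at most one modulo $W$, the second alternative holds because $x\in T_x$. Otherwise choose a linear map $\pi$ that vanishes on $W$ and sends $\operatorname{span}\mathcal C$ onto $\mathbb C^2$. The closure of $\pi(\mathcal C)$ is an irreducible cone that spans $\mathbb C^2$, so it equals $\mathbb C^2$. By generic smoothness, $\pi(T_x)=\mathbb C^2$. □

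**Theorem 3.2.** *Let $\mathcal C_1,\dots,\mathcal C_R$ be irreducible cones of dimension at least $d$, and let $\mathcal Y$ be any cone of dimension at most $d$. Assume that*
$$\dim\operatorname{span}\bigcup_{r\in\Omega}\mathcal C_r\ge|\Omega|+d\qquad\text{whenever }|\Omega|\ge2.$$
*Then, for generic $x_r\in\mathcal C_r$, no linear combination of $x_1,\dots,x_R$ with two or more nonzero coefficients lies in $\mathcal Y$.*

*Proof.* Fix the support $\Omega$ of the coefficients, with $k=|\Omega|\ge2$. Let $T_r$ be the tangent space of $\mathcal C_r$ at $x_r$, and let $T=\sum_{r\in\Omega}T_r$. We claim that generically $\dim T\ge k+d$.

Let $\Omega_0=\{r\in\Omega:\operatorname{span}\mathcal C_r\subseteq T\}$. If $|\Omega_0|\ge2$, start from $W=\sum_{r\in\Omega_0}\operatorname{span}\mathcal C_r$. Otherwise start from $W=T_{r_0}$, where $\Omega_0\subseteq\{r_0\}\subseteq\Omega$. Add the remaining spaces $T_r$ one at a time.

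Only finitely many such chains are possible, and in each the current sum does not involve the point being added. So for a generic tuple Lemma 3.1 applies at every step. All partial sums lie in $T$, and the added indices are outside $\Omega_0$, so the second alternative never occurs. Hence $\dim T\ge|\Omega_0|+d+2(k-|\Omega_0|)$ in the first case, and $\dim T\ge d+2(k-1)$ in the second. The claim follows.

Let $m=\sum_{r\in\Omega}\dim\mathcal C_r$. Let $\mathcal O$ be the dense open set of tuples $(x_r)_{r\in\Omega}$ of smooth points with $\dim T\ge k+d$. It is invariant under nonzero rescaling of each point. On $\mathcal O$ the map $(x_r)\mapsto\sum x_r$ has differential of rank at least $k+d$, so its fibres have dimension at most $m-k-d$. The preimage $\mathcal Z\subseteq\mathcal O$ of $\mathcal Y$ therefore has dimension at most $m-k$.

If a combination with support $\Omega$ lies in $\mathcal Y$, we can normalize one coefficient to one. The tuples in $\mathcal O$ admitting such a combination thus form an image of $\mathcal Z\times(\mathbb C\setminus\{0\})^{k-1}$, which has dimension at most $m-1$. □

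### 3.2. Necessary and sufficient condition

**Theorem 3.3.** *Consider (1), with $S$ of full column rank. If*

$$\begin{cases}\text{every }D_r\text{ is connected,}\\[2pt] \big|\bigcup_{r\in\Omega}D_r\big|\ge|\Omega|+I+J-1\quad\text{whenever }|\Omega|\ge2,\end{cases}\tag{2}$$

*then (1) is unique for generic $A$ and $B$. If (2) fails, then (1) is not unique for any $A$ and $B$ without zero entries.*

*Proof.* Put $d=I+J-1$. If $D$ is connected and $a,b$ have no zero entries, then $D*(ab^T)$ determines $D$, and it determines $a$ and $b$ up to scaling.

*Sufficiency.* The Zariski closure $\mathcal C_r$ of $\{D_r*(ab^T)\}$ is an irreducible cone of dimension $d$. It spans the space of matrices supported on $D_r$. The closure $\mathcal Y$ of $\mathcal M$ is a finite union of cones of dimension at most $d$, and it contains $0$. By Theorem 3.2, the $E_r$ are generically linearly independent, and their multiples are the only elements of $V\cap\mathcal M$. This also holds for generic real $A,B$.

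Thus $X$ has rank $R$. Any decomposition with at most $R$ terms uses a basis of $V$ taken from $\mathcal M$, and therefore coincides with (1) up to the trivial ambiguities.

*Necessity.* If $D_r$ is disconnected, then $a_r,b_r$ can be rescaled on one component alone. So suppose that all masks are connected and that $\Omega$ violates the second condition. The graph $U=\bigcup_{r\in\Omega}D_r$ has $d+m$ edges, with $0\le m\le|\Omega|-1$.

Every matrix supported on a tree lies in $\mathcal M$: take its support as the mask and solve for $a,b$ edge by edge. We look for such a matrix $E=\sum x_rE_r$ with at least two nonzero coefficients. If $m=0$, then $U$ is a tree and the sum of two terms from $\Omega$ will do.

Let $m\ge1$, and select $m+1$ terms from $\Omega$. Each edge outside a given spanning tree of $U$ closes a cycle of length at least four. So $U$ has at least $3m+1>m+1$ spanning trees, and one of them is not a selected mask. Some nontrivial combination $E$ of the selected terms vanishes on the $m$ edges outside this tree. It has at least two nonzero coefficients, because no selected mask is contained in the tree.

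If, say, $x_1x_2\ne0$, then
$$\mathcal X=E\circ\frac{s_1}{x_1}+\sum_{r\ge2}E_r\circ\Big(s_r-\frac{x_r}{x_1}s_1\Big).$$
This is a different decomposition, since $s_2-(x_2/x_1)s_1$ is not a multiple of any $s_r$. □

Condition (2) has the form of Hall's marriage condition with a surplus. For $R\ge2$ it implies $R\le(I-1)(J-1)$. Section 6.2 shows that typical masks attain this bound.

## 4. Limits of monomial equality constraints

One might hope to reach the bound of Theorem 3.3 by using more constraints, or constraints of higher degree, in Theorem 1.1. To see what they can achieve, we determine all equations of $\mathcal M$.

For a nonnegative integer matrix $U$, write $e^U=\prod e_{ij}^{u_{ij}}$. A *cycle matrix* $Z=Z^+-Z^-$ has entries that alternate between $1$ and $-1$ along a cycle of length $2j\ge4$, and zeros elsewhere. Put
$$g_Z=e^{Z^++Z^-}\big(e^{Z^+}-e^{Z^-}\big).$$
This form has degree $3j$ and vanishes on $\mathcal M$. The constraints of [1] are the case $j=2$.

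**Lemma 4.1.** *The forms $g_Z$ generate the ideal of $\mathcal M$.*

*Proof.* Let $f$ vanish on $\mathcal M$, and let $f_D$ collect the monomials of $f$ with support exactly $D$. Substituting $D*(ab^T)$ and using induction on $|D|$ shows that every $f_D$ vanishes on all matrices $ab^T$. Hence $f$ is a combination of binomials $e^{U'}-e^U$ in which $U$ and $U'$ have the same support, row sums and column sums.

As usual for contingency tables (cf. [20]), $U'-U$ is a sum of cycle matrices that agree with it in sign. Add them to $U$ one at a time. All intermediate matrices lie entrywise between $U$ and $U'$, so they are positive on the common support. For a step from $U''$ to $U''+Z$ this gives $U''\ge Z^++2Z^-$, and then
$$e^{U''+Z}-e^{U''}=e^{U''-Z^+-2Z^-}g_Z.\qquad\square$$

**Theorem 4.2.** *Let $L\ge2$ and $R\ge2L(IJ)^{1/3}$. Then $G^{(L)}$ does not have full column rank, for any $E_1,\dots,E_R\in\mathcal M$ and any forms of degree $L$ that vanish on $\mathcal M$.*

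*Proof.* Let $h(l)=\binom{R+l-1}l$. For $1\le l\le L$ we have $h(l-1)/h(l)\le L/R$. Up to sign there are at most $(IJ)^j$ cycle matrices of length $2j$. Substituting $\sum x_rE_r$ in Lemma 4.1 gives
$$\operatorname{rank}G^{(L)}\le\sum_{2\le j\le L/3}(IJ)^jh(L-3j)\le h(L)\sum_{j\ge2}\Big(\frac{IJL^3}{R^3}\Big)^j\le\frac{h(L)}{56}.$$
The number of columns is $h(L)-R\ge h(L)/3$. □

## 5. Algorithm for the binary weighted CPD

In view of Theorem 4.2, we return to the $2\times2$ minors used for the ordinary CPD [5], although they do not vanish on $\mathcal M$. The null space disappears, but a spectral gap remains. The gap yields each $E_r$ up to a small constant error, and an iteration then removes that error.

### 5.1. Assumptions

Let $I=J=n$. Rectangular formats can be treated by padding the masks with zeros and the factors with random signs. Let $\rho,\tau\in(0,\frac12]$ be known parameters, and put
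$$\beta=\rho^{c_1},\qquad\delta=(\rho\tau)^{c_2}.$$
Here $c_1$ and $c_2$ are sufficiently large absolute constants, chosen in this order. We assume:

- **(A1)** The masks and the moduli $|a_{ir}|,|b_{jr}|\le1$ are fixed. The signs of the entries of $A$ and $B$ form independent sign matrices $\varepsilon$ and $\zeta$.
- **(A2)** $\|E_r\|_F\ge\rho n$ for every $r$.
- **(A3)** Each $a_r$ and each $b_r$ has at most $\beta n$ entries of modulus less than $\tau$.
- **(A4)** $n\ge\delta^{-4}$ and $R\le\delta n^2$.

Thus $E_r(i,j)=W_r(i,j)\,\varepsilon_{ir}\zeta_{jr}$, with fixed weights $0\le W_r(i,j)\le1$. Write $H(x)=\sum_rx_rE_r$.

The notation $a\lesssim b$ means $a\le(\rho\tau)^{-C}b$, where $C$ does not depend on $c_2$. By the choice of $c_2$, any fixed positive power of $\delta$ absorbs such a factor, and $n$ exceeds any required absolute constant.

### 5.2. The spectral gap

Let $\Theta$ be the symmetric permutation matrix defined by
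$$\langle Y_1\otimes Y_2,\Theta(Y_3\otimes Y_4)\rangle=\sum_{i,i',j,j'}Y_1(i,j)\,Y_2(i',j')\,Y_3(i,j')\,Y_4(i',j).$$
The number $\langle Y\otimes Y,(\mathrm{Id}-\Theta)(Y\otimes Y)\rangle$ is twice the sum of the squared $2\times2$ minors of $Y$. Define the $R^2\times R^2$ matrix
$$M_{(r,t),(s,u)}=n^{-4}\langle E_r\otimes E_t,\Theta(E_s\otimes E_u)\rangle,$$
and let $M_0$ retain only its entries with $r=s=t=u$.

**Lemma 5.1.** *W.h.p., $\|M-M_0\|\le C\delta^{1/6}$ and, for all $x$,*

$$\Big|\,\|H(x)\|_F^2-\sum_rx_r^2\|E_r\|_F^2\Big|\le C\delta^{1/3}n^2\|x\|^2.\tag{3}$$

*In particular, $\frac\rho2n\|x\|\le\|H(x)\|_F\le2n\|x\|$.*

*Proof.* Let $k=\lceil10\log n\rceil$, and let $\gamma=C\delta^{1/3}\le1$ be the bound in Lemma 2.3. For $\pi\in\{0,1\}^4$, let $M^\pi$ retain those entries of $M$ for which the pairs $(r,s),(t,u),(r,u),(t,s)$ are equal or distinct according as $\pi_1,\dots,\pi_4$ are $0$ or $1$. Then $M-M_0=\sum_{\pi\ne0}M^\pi$.

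*Removing the masks.* A product of signs has expectation $0$ or $1$. Hence $\mathbb E\operatorname{tr}(M^\pi M^{\pi T})^k$ is a polynomial in the weights with nonnegative coefficients. It is therefore largest when all weights equal one, which we now assume. Put
$$P_0=P'_0=\mathrm{Id},\qquad P_1=\varepsilon^T\varepsilon/n-\mathrm{Id},\qquad P_1'=\zeta^T\zeta/n-\mathrm{Id}.$$
Then
$$M^\pi_{(r,t),(s,u)}=(P_{\pi_1})_{rs}(P_{\pi_2})_{tu}(P'_{\pi_3})_{ru}(P'_{\pi_4})_{ts}.$$

*Comparison with a Gram matrix.* Expand the trace over index sequences $\ell=(r_l,t_l,s_l,u_l)_{l=1}^k$, with $l$ taken cyclically. Since $\varepsilon$ and $\zeta$ are independent, its expectation is $\sum_\ell f(\ell)g(\ell)$, where
$$f(\ell)=\mathbb E\prod_{l=1}^k(P_{\pi_1})_{r_ls_l}(P_{\pi_1})_{s_lr_{l+1}}(P_{\pi_2})_{t_lu_l}(P_{\pi_2})_{u_lt_{l+1}}.$$
The function $g$ is the same expression with $\pi_3,\pi_4$ in place of $\pi_1,\pi_2$, and with $s,u$ interchanged.

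In $f(\ell)^2$, write the second factor using the independent copy $P'$. We have $P_1*P_1'=G_1$ and $P_0*P_0'=\mathrm{Id}=:G_0$. Lemma 2.3 then gives
$$\sum_\ell f(\ell)^2=\mathbb E\big[\operatorname{tr}G_{\pi_1}^{2k}\cdot\operatorname{tr}G_{\pi_2}^{2k}\big]\le R^2\gamma^{2k(\pi_1+\pi_2)}.$$
The analogous bound holds for $g$. By the Cauchy–Schwarz inequality, $\mathbb E\operatorname{tr}(M^\pi M^{\pi T})^k\le R^2\gamma^k$ for $\pi\ne0$. For the original weights, Markov's inequality now yields $\|M^\pi\|\le e\gamma^{1/2}$ with probability at least $1-R^2e^{-2k}\ge1-n^{-16}$.

Finally, let $G$ be the off-diagonal part of the matrix $(n^{-2}\langle E_r,E_s\rangle)$. The same positivity argument gives $\mathbb E\operatorname{tr}G^{2k}\le\mathbb E\operatorname{tr}G_1^{2k}\le R\gamma^{2k}$, and (3) follows. The last assertion follows from (3) and (A2). □

### 5.3. Two properties of the span

The first property is that no element of $V$ concentrates on few cells.

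**Lemma 5.2.** *Fix $\eta\in[\delta,1]$. W.h.p., for all $x$ and all sets $\Lambda$ of at most $\eta n^2$ cells,*
$$\|H(x)_\Lambda\|_F\le C\eta^{1/6}n\|x\|.$$

*Proof.* Row $i$ of $H(x)$ is $\sum_r\varepsilon_{ir}x_rv_{ir}$, where $v_{ir}=(W_r(i,j)\zeta_{jr})_j$. Put $\Sigma_i(x)=\sum_rx_r^2v_{ir}v_{ir}^T$.

For fixed $i$, let $y_r$ be the off-diagonal part of $v_{ir}v_{ir}^T$, viewed as a vector. These vectors are independent, with $\|y_r\|^2\le n^2$ and $\mathbb Ey_ry_r^T\preceq2\,\mathrm{Id}$. By Theorem 2.1(i), w.h.p. $\|\sum_r y_ry_r^T\|\le Cn^2\log n$ for every $i$. Separating the diagonal of $\Sigma_i(x)$ from the rest, we obtain

$$\|\Sigma_i(x)\|_F^2\le n+Cn^2(\log n)\|x\|_\infty^2\qquad\text{for all }i\text{ and }\|x\|\le1.\tag{4}$$

Fix $\zeta$ satisfying (4). Sorting the coordinates by size shows that every unit vector is a sum of three vectors, one from each of the following subsets of the unit ball:

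- $\mathcal K_1$: at most $\lceil n^{4/5}\rceil$ nonzero coordinates;
- $\mathcal K_2$: at most $\lceil n^{6/5}\rceil$ nonzero coordinates, and $\|x\|_\infty^2\le n^{-4/5}$;
- $\mathcal K_3$: $\|x\|_\infty^2\le n^{-6/5}$.

By Lemma 5.1, it suffices to prove the bound $C\eta^{1/6}n$ on an $\eta$-net contained in each set.

*The sets $\mathcal K_1$ and $\mathcal K_2$.* For fixed $x$, the function $f(\varepsilon)=\max_\Lambda\|H(x)_\Lambda\|_F$ is convex. Every entry of $H(x)$ has fourth moment at most $3$, so Hölder's inequality gives $\mathbb Ef\le(3\eta)^{1/4}n$.

The squared Lipschitz constant of $f$ is at most $\max_i\|\Sigma_i(x)\|$. This is at most $n$ on $\mathcal K_1$ and, by (4), at most $Cn^{3/5}\log n$ on $\mathcal K_2$. The logarithms of the net sizes are at most $Cn^{4/5}\log n$ and $Cn^{6/5}\log n$, respectively. In both cases the product of the two quantities is at most $Cn^{9/5}\log^2n$. Apply Theorem 2.1(iii) with $t=n^{19/20}\le\eta^{1/6}n$, and take a union bound.

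*The set $\mathcal K_3$.* Here we bound the energy outside $\Lambda$ from below. For fixed $x$ and $\Lambda$, the quantity $\|H(x)_{\Lambda^c}\|_F^2$ is a positive semidefinite quadratic form in $\varepsilon$. Its trace is at least $\sum_r x_r^2\|E_r\|_F^2-\eta n^2$. Its matrix is block diagonal, and block $i$ has the same Frobenius norm as a principal submatrix of $\Sigma_i(x)$. By (4), the squared Frobenius norm of the whole matrix is at most $2n^2$.

The number of pairs $(x,\Lambda)$ is at most $(3/\eta)^R(e/\eta)^{\eta n^2}\le\exp(C\eta^{2/3}n^2)$. By Lemma 2.2, w.h.p. all of them satisfy
$$\|H(x)_{\Lambda^c}\|_F^2\ge\sum_rx_r^2\|E_r\|_F^2-C\eta^{1/3}n^2.$$
Subtracting this from the upper bound in (3) gives $\|H(x)_\Lambda\|_F^2\le C\eta^{1/3}n^2$. □

The second property is that averages adapted to one term suppress the others.

**Lemma 5.3.** *Fix $r$, and let $N_1,N_2\in[-1,1]^{n\times n}$ depend only on $E_r$. W.h.p., for all $x$ with $x_r=0$,*
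$$\|(N_1*H(x))N_2^T\|_F+\|N_2^T(N_1*H(x))\|_F\le C\delta^{1/2}n^2\|x\|.$$

*Proof.* Condition on $E_r$, and put $y_s=n^{-1}\operatorname{vec}((N_1*E_s)N_2^T)$ for $s\ne r$. These vectors are independent. The entries of $E_s$ are uncorrelated and $\|N_2\|\le n$, so $\mathbb Ey_sy_s^T\preceq\mathrm{Id}$.

By Hoeffding's inequality applied to each entry, w.h.p. $\|y_s\|^2\le Cn\log n$ for all $s$. Replace $y_s$ by zero when this fails, and apply Theorem 2.1(i) with $t=2e\delta n^2$. We obtain $\|\sum_s x_sy_s\|\le C\delta^{1/2}n\|x\|$ w.h.p. The second term is treated by transposition. □

### 5.4. The algorithm

The input consists of $R,\rho,\tau$, an accuracy $\xi\in(0,1]$, and a matrix $\tilde X$ with

$$\|\tilde X-X\|\le\delta^2\xi\,\sigma_R(X).\tag{5}$$

Exact data satisfy (5) for every $\xi$. We work on the event of Lemma 5.1.

**Step 1: Compute a basis $Q$.** Let the columns of $Q$ be the $R$ leading left singular vectors of $\tilde X$. Then $\|(\mathrm{Id}-QQ^T)X\|\le2\|\tilde X-X\|$, and hence

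$$\|QQ^T-P_V\|\le2\delta^2\xi.\tag{6}$$

Let $U$ have columns $\operatorname{vec}E_r/\|E_r\|_F$. By (3), $\|U^TU-\mathrm{Id}\|\lesssim\delta^{1/3}$. Together with (6), this shows that the orthogonal polar factor $O=[w_1,\dots,w_R]$ of $Q^TU$ satisfies

$$\|QO-U\|\lesssim\delta^{1/3}.\tag{7}$$

**Step 2: Compute a leading eigenspace.** Let $\Pi$ be the projector onto the eigenvectors belonging to the $R$ largest eigenvalues of
$$T=(Q\otimes Q)^T\Theta(Q\otimes Q).$$
By Lemma 5.1 and (7),
$$\Big\|T-\sum_r\theta_r(w_r\otimes w_r)(w_r\otimes w_r)^T\Big\|\lesssim\delta^{1/6},\qquad\theta_r=\frac{\operatorname{tr}(E_rE_r^T)^2}{\|E_r\|_F^4}.$$
The matrices $E_r$ and $W_r$ have the same singular values. Moreover,
$$\|W_r\|\ge\frac1n\sum_{i,j}W_r(i,j)\ge\frac{\|W_r\|_F^2}n\ge\rho\|W_r\|_F.$$
Thus $\theta_r\ge\rho^4$, whatever the mask. The Davis–Kahan theorem [21] gives

$$\|\Pi-\Pi_0\|\lesssim\delta^{1/6},\qquad\Pi_0=\sum_r(w_r\otimes w_r)(w_r\otimes w_r)^T.\tag{8}$$

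**Step 3: Estimate the vectors $w_r$.** The error in (8) does not decrease with $n$. We therefore use the Gaussian rounding of [12, 14] in place of simultaneous diagonalization, and include the proof of the form we need.

**Lemma 5.4.** *Suppose that $\|\Pi-\Pi_0\|\le\nu\le c$. A randomized polynomial-time procedure returns, w.h.p., unit vectors $u_1,\dots,u_R$ that satisfy $\|u_r-w_r\|\le C\nu$, up to order and signs.*

*Proof.* By semidefinite programming, find $\Pi'$ with $\|\Pi'-\Pi\|\le0.01$ whose reshaped columns $M_k$ satisfy $\sum M_kM_k^T\preceq2\,\mathrm{Id}$ and $\sum M_k^TM_k\preceq2\,\mathrm{Id}$. For $\Pi_0$ both sums equal $\mathrm{Id}$. So $\Pi_0$ is feasible with constant slack when $\nu\le0.005$.

One trial goes as follows. Draw a standard Gaussian $g\in\mathbb R^{R^2}$, and let $u$ be a leading left singular vector of $\operatorname{mat}(\Pi'g)$. Put $Z=\operatorname{mat}(\Pi(u\otimes u))$. If $\|Z\|\ge3/4$, record a leading left singular vector of $Z$.

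The matrix $Z$ is within $\nu$ of $\sum_s\langle u,w_s\rangle^2w_sw_s^T$, whose coefficients sum to one. If $\|Z\|\ge3/4$, one coefficient exceeds $0.74$. By Wedin's theorem [21], every recorded vector is therefore within $C\nu$ of some $\pm w_s$.

Now fix $r$, and write $g=\alpha\,w_r\otimes w_r+g^\perp$. The two sums above do not depend on the orthonormal basis in which the columns of $\Pi'$ are taken. So Theorem 2.1(ii) applies with $v=2$, and $\|\operatorname{mat}(\Pi'g^\perp)\|\le t:=2\sqrt{\log4R}$ with probability at least $1/2$. Independently, $\alpha\ge100t$ with probability at least $(4R)^{-C}$.

When both events occur, $\|\alpha^{-1}\operatorname{mat}(\Pi'g)-w_rw_r^T\|\le0.025$. Then $|\langle u,w_r\rangle|\ge0.95$, and a vector near $\pm w_r$ is recorded. After $n^C$ trials this has happened w.h.p. for every $r$. Return a maximal set of recorded vectors whose pairwise inner products have modulus at most $1/2$. □

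**Step 4: Remove the remaining error.** Three nonzero entries of a masked rank-one matrix predict the fourth corner of their rectangle, through the ratio $y_{ij'}y_{i'j}/y_{i'j'}$. We average these predictions.

Let $\omega:\mathbb R\to[0,1]$ be an even $C^2$ piecewise polynomial that equals $1$ for $\tau^2/4\le|y|\le3/\rho$, and $0$ for $|y|\le\tau^2/8$ and for $|y|\ge4/\rho$. Put $\phi(y)=y\,\omega(y)$ and $\chi(y)=\omega(y)/y$, with $\chi(0)=0$. We choose $\omega$ so that these three functions and their first two derivatives are $\lesssim1$ in modulus. Applying them entrywise, define
$$N(Y)=\phi(Y)\chi(Y)^T\phi(Y),\qquad\Delta(Y)=\omega(Y)\omega(Y)^T\omega(Y).$$
For every matrix $F=D*(ab^T)$ in $\mathcal M$,

$$N(F)=(ab^T)*\Delta(F).\tag{9}$$

Put $\kappa=\beta^{-1/4}$ and $\sigma_0=\delta^{1/7}$, so that $\kappa\sigma_0\le\sigma_0^{1/2}\le\tau^2/8$. For $0<\sigma\le\sigma_0$ define
$$\Phi_\sigma(Y)_{ij}=\begin{cases}N(Y)_{ij}/\Delta(Y)_{ij}&\text{(a) if }\omega(y_{ij})=1\text{ and }\Delta(Y)_{ij}\ge\beta^3n^2,\\0&\text{(b) if }|y_{ij}|\le\kappa\sigma,\\y_{ij}&\text{(c) otherwise.}\end{cases}$$

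Let $F_r=nE_r/\|E_r\|_F$ and $V_r=\operatorname{span}\{E_s:s\ne r\}$. We say that $Y$ is *$\sigma$-close* to $F_r$ if $Y=\lambda F_r+H'+H''$, where
$$|\lambda-1|\le\sigma_0-\sigma/2,\qquad H'\in V_r,\qquad\|H'\|_F\le\sigma n/2,\qquad\|H''\|_F\le\delta\sigma n.$$

**Lemma 5.5.** *Fix $r$. W.h.p., for all $\sigma\in(0,\sigma_0]$ and all $Y$ that are $\sigma$-close to $F_r$,*
$$\|\Phi_\sigma(Y)-\lambda F_r\|_F\le\sigma n/8.$$

*Proof.* Write $F=\lambda F_r=D_r*(ab^T)$, where $b=b_r$ and $a$ is a multiple of $a_r$. Then $|a_ib_j|\le2/\rho$. Let $H=H'+H''$, so that $\|H\|_F\le\sigma n$.

By Lemma 5.1, $H'=H(x)$ with $x_r=0$ and $\|x\|\le\sigma/\rho$. Lemmas 5.2 and 5.3 give

$$\|H_\Lambda\|_F\le C\rho^{-1}\eta^{1/6}\sigma n\qquad\text{for }|\Lambda|\le\eta n^2,\quad\eta\in\{4\beta^{1/2},\sigma_0\},\tag{10}$$

$$\|(N_1*H)N_2^T\|_F+\|N_2^T(N_1*H)\|_F\lesssim\delta^{1/2}\sigma n^2.\tag{11}$$

In (11), $N_1$ and $N_2$ range over $f(F_r)$ and $f'(F_r)$ for $f\in\{\omega,\phi,\chi\}$. The contribution of $H''$ is absorbed in both bounds. Only a bounded number of events is involved, and they do not depend on $\sigma$ or $Y$.

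*Cases (b) and (c).* We define three exceptional sets of cells.

- $\Lambda_0$ consists of the cells with $|a_{ir}|<\tau$ or $|b_{jr}|<\tau$. By (A3), $|\Lambda_0|\le2\beta n^2$.
- $\Lambda_1$ consists of the cells with $|h_{ij}|>\kappa\sigma$. Thus $|\Lambda_1|\le\beta^{1/2}n^2$.
- $\Lambda_2$ consists of the cells with $\omega(y_{ij})=1$ and $\Delta(Y)_{ij}<\beta^3n^2$.

Let $Z$ be the indicator matrix of $\Lambda_2$. Since $Z\le\omega(Y)$ entrywise,
$$(|\Lambda_2|/n)^4\le\|Z\|^4\le\langle Z,ZZ^TZ\rangle\le\langle Z,\Delta(Y)\rangle\le|\Lambda_2|\beta^3n^2.$$
Hence $|\Lambda_2|\le\beta n^2$, and $\Lambda=\Lambda_0\cup\Lambda_1\cup\Lambda_2$ has at most $4\beta^{1/2}n^2$ cells.

Consider a cell outside $\Lambda$. If it is outside $D_r$, it falls in case (b) and has no error. If it is in $D_r$, then $\tau^2/2\le|F(i,j)|\le2/\rho$ and $|h_{ij}|\le\tau^2/8$, so it falls in case (a).

On $\Lambda$, the error in cases (b) and (c) is at most $|h_{ij}|+\kappa\sigma$. On $\Lambda_1$ this is at most $2|h_{ij}|$. By (10), the total error in these two cases has Frobenius norm at most
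$$2\|H_\Lambda\|_F+\kappa\sigma\sqrt{3\beta}\,n\le C\rho^{-1}\beta^{1/12}\sigma n.$$
We fix $c_1$ so that this is at most $\sigma n/16$.

*Case (a).* Put $\Xi=N(Y)-(ab^T)*\Delta(Y)$. The error in a cell is

$$\Xi_{ij}/\Delta(Y)_{ij}+(1-D_r(i,j))\,a_ib_j.\tag{12}$$

Let $\Lambda_3$ consist of the cells with $|h_{ij}|>\sigma_0^{1/2}$. Then $|\Lambda_3|\le\sigma_0n^2$, and (10) gives $\|H_{\Lambda_3}\|_F\lesssim\sigma_0^{1/6}\sigma n$. The second term of (12) occurs only where $|h_{ij}|=|y_{ij}|>\tau^2/8$. Such a cell lies in $\Lambda_3$, and there the term is $\lesssim|h_{ij}|$ in modulus. Its total contribution is therefore $\lesssim\sigma_0^{1/6}\sigma n$.

For the first term, (9) gives
$$\Xi=N(Y)-N(F)-(ab^T)*(\Delta(Y)-\Delta(F)).$$
Each of the two differences telescopes into three products of three matrices. In each product, up to transposition, one factor is $f(Y)-f(F)$ for some $f\in\{\omega,\phi,\chi\}$, and has Frobenius norm $\lesssim\sigma n$. The other two are values of such functions at $Y$ or $F$, and have Frobenius norm $\lesssim n$. We make two replacements.

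First, evaluate those two factors at $F_r$ instead. Both $Y$ and $F$ are within $2\sigma_0n$ of $F_r$, so the product changes by $\lesssim\sigma_0\sigma n^3$ in Frobenius norm.

Second, replace $f(Y)-f(F)$ by $f'(F_r)*H$. By the mean value theorem, the entrywise change is $\lesssim|h_{ij}|\min\{1,|h_{ij}|+\sigma_0\}$. Its Frobenius norm is thus $\lesssim\sigma_0^{1/2}\sigma n+\|H_{\Lambda_3}\|_F$, and the product changes by $\lesssim\sigma_0^{1/6}\sigma n^3$.

The product that remains has one of the forms
$$(N_1*H)N_2^TN_3,\qquad N_2(N_1*H)^TN_3,\qquad N_3N_2^T(N_1*H),$$
with $\|N_3\|\lesssim n$. By (11), its Frobenius norm is $\lesssim\delta^{1/2}\sigma n^3$.

Hence $\|\Xi\|_F\lesssim\sigma_0^{1/6}\sigma n^3$. Since $\Delta(Y)_{ij}\ge\beta^3n^2$, the total error in case (a) is $\lesssim\delta^{1/42}\sigma n$. For large $c_2$ this is at most $\sigma n/16$. □

For each $r$, Step 4 starts from $Y_0=n\operatorname{mat}(Qu_r)$ and iterates

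$$Y_{k+1}=QQ^T\,\Phi_{\sigma_k}(Y_k),\qquad\sigma_k=2^{-k}\sigma_0.\tag{13}$$

It stops at the first $k$ with $\sigma_k\le\xi/8$, and returns $\hat E_r=Y_k/\|Y_k\|_F$. We can now state the main result.

**Theorem 5.6.** *There are absolute constants $c_1,c_2$ with the following property. Consider (1), with $S$ of full column rank, under assumptions (A1)–(A4). Let $\xi\in(0,1]$, and let $\tilde X$ satisfy (5). With probability at least $1-n^{-10}$, Algorithm 1 returns matrices that satisfy, up to order and signs,*
$$\Big\|\hat E_r-\frac{E_r}{\|E_r\|_F}\Big\|_F\le\xi,\qquad r=1,\dots,R.$$
*The algorithm does not know the masks. It uses one semidefinite program of polynomial size, and a number of arithmetic operations and singular value or eigenvalue decompositions that is polynomial in $n$, $K$ and $\log(1/\xi)$.*

*Proof.* Lemmas 5.1, 5.4 and 5.5 involve $O(n^2)$ events of high probability. They hold together with probability at least $1-n^{-10}$.

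Since $\|U^TU-\mathrm{Id}\|\le1/2$, every $Y\in V$ can be written as

$$Y=\mu F_r+H',\qquad H'\in V_r,\qquad|\mu|n\le2\|Y\|_F,\qquad\|H'\|_F\le2\|Y\|_F.\tag{14}$$

The map $\Phi_\sigma$ is odd, so we may ignore signs. By (7), (8) and Lemma 5.4, $\|Y_0-F_r\|_F\lesssim\delta^{1/6}n$, so this distance is at most $\sigma_0n/8$. Apply (14) to $P_VY_0-F_r$, and (6) to $Y_0-P_VY_0$. This shows that $Y_0$ is $\sigma_0$-close to $F_r$.

Suppose that $Y_k$ is $\sigma_k$-close and $\sigma_k>\xi/8$. With $\Phi=\Phi_{\sigma_k}(Y_k)$,
$$Y_{k+1}=\lambda F_r+P_V(\Phi-\lambda F_r)+(QQ^T-P_V)\Phi.$$
By Lemma 5.5 and (14), the middle term changes $\lambda$ by at most $\sigma_k/4$, and its $V_r$-component has norm at most $\sigma_kn/4$. Since $\|\Phi\|_F\le2n$, the last term has norm at most $4\delta^2\xi n\le\delta\sigma_{k+1}n$. Thus $Y_{k+1}$ is $\sigma_{k+1}$-close.

The iteration stops after $O(\log(2/\xi))$ steps, with $\|Y_k-\lambda F_r\|_F\le\xi n/8$ and $\lambda\ge1/2$. Normalizing gives the claim. □

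**Algorithm 1** (binary weighted CPD with unknown masks).

1. Compute the $R$ leading left singular vectors $Q$ of $\tilde X$.
2. Compute the projector $\Pi$ onto the leading $R$-dimensional eigenspace of $(Q\otimes Q)^T\Theta(Q\otimes Q)$.
3. Obtain $u_1,\dots,u_R$ from $\Pi$ as in Lemma 5.4.
4. For each $r$, run (13) from $Y_0=n\operatorname{mat}(Qu_r)$ and normalize.

*Remark.* Noise is amplified by at most the factor $\delta^{-2}$ in (5), which does not depend on $n$ or $R$. Suppose that $A$ and $B$ have no zero entries, and that $2\xi$ is less than the smallest nonzero modulus in $E_r/\|E_r\|_F$. Then $D_r$ is exactly the set of cells where $|\hat E_r(i,j)|>\xi$. For exact data, $S$ then follows to any accuracy by least squares, up to column scaling.

## 6. Applications

### 6.1. Application: arbitrary masks and independent factors

**Corollary 6.1.** *Fix $p\in(0,1]$ and a bounded symmetric distribution on $\mathbb R$ with no atom at zero. There is $\delta>0$ such that the following holds for all large $n$. Let $D_1,\dots,D_R$ be any fixed $n\times n$ masks with at least $pn^2$ cells each. Let the entries of $A$ and $B$ be drawn independently from the distribution, and let $S$ have full column rank. If $R\le\delta n^2$ and (5) holds, then the conclusion of Theorem 5.6 holds with probability at least $1-2n^{-10}$.*

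*For standard Gaussian entries, the same is true with $\delta=(\log n)^{-C}$.*

*Proof.* Scale the distribution into $[-1,1]$, and choose $t\in(0,1]$ with $\mathbb P(|a|<t)\le p/8$. Put $\rho=t^2\sqrt p/2$, and choose $\tau\in(0,\frac12]$ with $\mathbb P(|a|<\tau)\le\rho^{c_1}/2$.

By Hoeffding's inequality, outside an event of exponentially small probability, (A3) holds and every column has at most $pn/4$ entries of modulus less than $t$. Then $\|E_r\|_F^2\ge t^4pn^2/2$, which gives (A2). Conditionally on the moduli, (A1) holds by symmetry.

In the Gaussian case, divide all entries by $10\sqrt{\log n}$. W.h.p. they then lie in $[-1,1]$, and the same argument applies with $\rho$ and $\tau$ bounded below by negative powers of $\log n$. □

The first part covers uniform entries on $[-1,1]$, and finite alphabets such as $\{\pm1\}$ and $\{\pm1,\pm3\}$. Its order $n^2$ cannot be improved: for $R>n^2$ the $E_r$ are linearly dependent, and $\mathcal X$ does not determine $S$ even when they are known. By Theorem 4.2, the null space approach would need constraints of degree at least of order $n^{4/3}$ to handle $\delta n^2$ terms.

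### 6.2. Application: random masks and generic factors

**Corollary 6.2.** *Fix $p\in(0,1]$, let $I=J=n$ and $R\le(n-1)^2$, and let all mask entries be independent Bernoulli$(p)$ variables. With probability tending to one as $n\to\infty$, condition (2) holds. In that case (1) is unique for generic $A,B$ and every $S$ of full column rank.*

*Proof.* Outside an event of probability exponentially small in $n$, every mask is connected and has at least $pn^2/2$ cells. For large $n$, this gives (2) for sets of $k\le pn^2/4$ masks.

For larger $k$, a violation requires $k$ masks to vanish on a common set of $m=(n-1)^2-k+1\ge1$ cells. Since $R-k<m$, this has probability at most
$$\binom Rk\binom{n^2}m(1-p)^{km}\le\big(n^4(1-p)^k\big)^m.$$
The sum of these bounds over $k>pn^2/4$ tends to zero. □

## 7. Conclusion

We have studied the binary weighted CPD with a third factor of full column rank. Its generic uniqueness is decided by connectivity and a Hall-type condition on the masks, and the largest possible number of terms is the same as for the ordinary CPD. The null space approach with constraints of fixed degree stops at order $(IJ)^{1/3}$. For dense $n\times n$ masks and independent bounded symmetric factors with no atom at zero, a spectral method followed by an averaging iteration recovers order $n^2$ terms in polynomial time.

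The algorithmic guarantee needs random signs, so it does not cover all generic factors or nonnegative ones. Its constants and the exponent of its running time are far from practical. Whether order $IJ$ terms can be recovered efficiently for generic factors remains open.
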